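# Enumerability Characterizes the Exact Learnability of Congruential and Context-Deterministic Nonlinear Tree Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We restrict copying in tree-generating almost linear second-order ACGs by an arbitrary family of admissible bipartitions of the leaves of a tree, ignoring unary nodes. The congruential grammars whose rules and substructures are so restricted are learnable in polynomial time from membership and equivalence queries if and only if the family is polynomial-time enumerable. The same holds for context-deterministic grammars with restricted rules and contexts. Bounding the copying in rules and on the opposite side leaves an exponential lower bound. Types and rule arities are fixed for targets and hypotheses, membership queries may be written as dags, and the lower bounds use eight unary symbols and a binary one.

## 1 Introduction

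A distributional learner begins by cutting its examples into *contexts* and *substructures*. A *primal* learner names its nonterminals by substructures, and a *dual* learner names them by contexts. With membership and equivalence queries, these methods learn in polynomial time the *congruential* context-free grammars [5] and the *context-deterministic* ones [14], respectively. The former result extends to multiple context-free grammars [17], and Yoshinaka [16] gives a uniform account of distributional algorithms across formalisms.

When grammars can copy, an example may be cut in exponentially many ways. One response is to restrict the pieces the learner considers [7,15]. Another is to find nonlinear formalisms in which all pieces can still be listed [6]. Kanazawa and Yoshinaka [9] study the matter for almost linear abstract categorial grammars (ACGs) on trees. They give a primal learner for grammars with bounded copying in contexts, and a dual learner for grammars with bounded copying in substructures.

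In all this work, enumerability of the pieces is a sufficient condition for a particular kind of algorithm to be efficient. It is not evident that it is necessary. A different learner might locate the few pieces it needs by asking queries or by comparing examples. Nor is it evident which of the two sides matters.

In this paper, we answer both questions for exact learning from queries [1]. We use this model because it bounds the total work of the learner, which polynomial update time in identification in the limit does not [11]. Our targets are the *$m$-congruential* grammars, in which any $m$ substructures of a nonterminal characterize it, and the *$m$-context-deterministic* grammars, in which any $m$ contexts do. The classical notions correspond to $m=1$.

Each variable of a tree context divides the leaves of an instance into those it covers and the rest. A *copying discipline* says which of these bipartitions are admissible for each tree shape, where shapes disregard unary nodes and leaf labels. Any choice is allowed. Our main result (Theorem 3) is that, for every discipline, three conditions are equivalent:

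- The admissible bipartitions can be listed in polynomial time, possibly along with others.
- The $m$-congruential grammars whose rules and substructures obey the discipline are learnable in polynomial time.
- The $m$-context-deterministic grammars whose rules and contexts obey the discipline are learnable in polynomial time.

As in [9], types and rule arities are fixed. The hypotheses may use larger fixed bounds than the targets and may copy freely. Membership queries may be written with shared subtrees. Necessity requires three small types and a few unary symbols to be available. Its proof turns *any* efficient learner into an enumeration algorithm, so the first step of distributional learning cannot be avoided for these classes.

For grammars with $k$-bounded rules, the one-sided restrictions of [9] behave as follows (Theorem 4).

| | substructure-$k$-bounded | context-$k$-bounded |
|---|---|---|
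| $m$-congruential | polynomial time | exponential lower bound |
| $m$-context-deterministic | exponential lower bound | polynomial time |

Thus the side that matters is the one that names the nonterminals. The lower bounds are unconditional and hold already for $k=m=1$. In the first row they hold for context-free tree grammars with two parameters, so Clark's theorem [5] fails for IO context-free tree grammars. Under standard cryptographic assumptions, no other efficiently evaluable form of hypothesis helps (Theorem 5). These results do not conflict with [9], which uses a different criterion of efficiency and assumes $k$-bounded characterizing sets.

The positive results adapt familiar techniques [5,14,16], together with Shapiro's diagnosis of incorrect rules [13]. The converse starts from Angluin's lower bound for a family of concepts whose common part is not a permitted hypothesis [2]. We realize such a family by congruential grammars for an arbitrary set of bipartitions. We then show how to refute every hypothesis quickly, with a counterexample whose size is only polylogarithmic in that of the hypothesis.

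## 2 Almost Linear ACGs and Exact Learning

### 2.1 Almost Linear Lambda Terms as Systems of Equations

Fix a finite tree signature $\Delta$ with atomic type $o$ and a constant $e:o$. A closed λ-term is *almost linear* if no abstraction is vacuous and only variables of type $o$ occur more than once. We write $\mathrm{AL}^\alpha$ for the set of η-long β-normal forms of such terms of type $\alpha$, and identify a term with its normal form. The elements of $\mathrm{AL}^o$ are the *trees*.

A *port* of a type is an occurrence of $o$ in it. It is *positive* if it lies in the domain of an even number of arrows, and *negative* otherwise. In a closed η-long normal term of type $\alpha$, each bound variable corresponds to a negatively occurring argument type in $\alpha$. We name the variable by the negative port in which that argument type ends. Each positive port corresponds to the whole term or to one argument place of one variable. With this naming, a term is in $\mathrm{AL}^\alpha$ if and only if no abstraction is vacuous and all occurrences of any one variable have identical arguments [9, Lemmas 1 and 2]. Every negative port then occurs as a variable.

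Let $M\in\mathrm{AL}^\alpha$ and let $q$ be a positive port. Take the subterm corresponding to $q$, remove its leading abstractions, and replace each maximal subterm headed by a variable $y$ by the port $y$. The result $M_q$ is a first-order term over $\Delta$ whose variables are negative ports. We call the $M_q$ the *stored terms* of $M$. They determine $M$, and they are the stored tree contexts of [9], except that single variables are included. For example, the stored terms of $\lambda Fx_0x_1.\,f x_0(Fx_0x_1)$ are $fx_0F$, $x_0$ and $x_1$. The term $M$ is *$k$-bounded* if no variable occurs more than $k$ times in any one stored term.

The *frame* of $M$ results from replacing each $M_q$ by a fresh symbol $m_q$ applied to the distinct variables of $M_q$, in a fixed order. Each type has finitely many frames. By the characterization above, filling a frame with any terms that have exactly the prescribed variables gives an element of $\mathrm{AL}^\alpha$.

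Consider an application $P=MN_1\dots N_j$, where $M\in\mathrm{AL}^{\alpha_1\to\dots\to\alpha_j\to\beta}$ and $N_i\in\mathrm{AL}^{\alpha_i}$. Call the ports of the $\alpha_i$ *inner*. An inner port $q$ of $\alpha_i$ is positive either in the type of $M$ or in that of $N_i$, but not in both. It therefore has exactly one *equation*, $q=M_q$ or $q=(N_i)_q$. The following lemma expresses the known reading of almost linear terms as attribute computations.

**Lemma 1.** *Repeatedly replacing inner ports by the right-hand sides of their equations terminates, and turns $M_q$ into $P_q$ for each positive port $q$ of $\beta$. Every inner port is replaced at least once in this process.*

*Proof.* Give each port $q$ its own atomic type $o_q$. Give $m_q$ the type $o_{y_1}\to\dots\to o_{y_r}\to o_q$, where $y_1,\dots,y_r$ are its arguments. The application of the frame of $M$ to the frames of the $N_i$ is then well typed, and so is its normal form $E$.

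A subterm of $E$ of type $o_q$ must be headed by the variable $q$ if $q$ is a negative port of $\beta$, and by $m_q$ otherwise. Hence the stored terms of $E$ are the complete unfoldings of the equations, and these are finite. No abstraction is vacuous, so reduction erases no constant and every $m_q$ occurs in $E$. Substituting the stored terms back for the $m_q$ gives $P$. ∎

In particular, if there are $d$ inner ports and all stored terms have size at most $s$, then each $P_q$ has size at most $s^{d+1}$. So a single application at fixed types takes polynomial time. If stored terms are represented by dags, application just glues the dags together, and sizes add. Both remarks also cover the formation of $\lambda x.\,C(RS_1\dots x\dots S_j)$, which is the application of a fixed linear combinator.

A *valuation* of $M$ is a map $v$ from the ports of its type to trees such that $v(q)=M_q[v]$ for every positive $q$. Here $M_q[v]$ is the result of substituting $v(y)$ for each $y$. Lemma 1 gives two facts.

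**(V1)** If a valuation of $M$ restricts to a valuation of each $N_i$, then it restricts to a valuation of $P$.

**(V2)** Every valuation of $P$ extends uniquely to such a valuation of $M$, and each new value is a subtree of an old one.

A tree has exactly one valuation. Hence an equation $CS=T$ between terms and a tree $T$ *induces* valuations of $C$ and $S$. If $S=RS_1\dots S_j$, it also induces valuations of $R$ and the $S_i$. All their values are subtrees of $T$.

### 2.2 Grammars

We write an almost linear second-order ACG $G$ as a finite set of rules
$$p_0\to R\,(p_1,\dots,p_j),\qquad R\in\mathrm{AL}^{\alpha_1\to\dots\to\alpha_j\to\alpha_0},$$
where $p_i$ is a nonterminal of type $\alpha_i$. Some nonterminals of type $o$ are *initial*. The size $|G|$ is the number of symbols in $G$.

The sets $\mathcal S(p)$ of *substructures* and $\mathcal C(p)$ of *contexts* are the least sets satisfying the following conditions, for each rule as above.

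- If $S_i\in\mathcal S(p_i)$ for all $i$, then $RS_1\dots S_j\in\mathcal S(p_0)$.
- If $p$ is initial, then $\mathrm{id}=\lambda x.x\in\mathcal C(p)$.
- If $C\in\mathcal C(p_0)$ and $S_l\in\mathcal S(p_l)$ for $l\ne i$, then $\lambda x.\,C(RS_1\dots S_{i-1}xS_{i+1}\dots S_j)\in\mathcal C(p_i)$.

The language $\mathcal O(G)$ is the union of the $\mathcal S(p)$ with $p$ initial. Each node of a derivation of a tree $T$ has a context $C$ and a substructure $S$ with $CS=T$. Following [9], $G$ is *rule-*, *substructure-* or *context-$k$-bounded* if all its rule terms, substructures or contexts, respectively, are $k$-bounded.

Let $\mathbb G(\Omega,n)$ be the class of grammars whose nonterminals have types in the finite set $\Omega$ and whose rules have $j\le n$. We always assume $o\in\Omega$ and $n\ge1$. The next lemma is essentially Kanazawa's reduction of parsing to Datalog [8].

**Lemma 2.** *Fix $\Omega$ and $n$. Given $G\in\mathbb G(\Omega,n)$ and a tree $T$, one can decide in polynomial time whether $T\in\mathcal O(G)$. If so, one can compute in polynomial time a derivation with shared subderivations, the substructures at its nodes, and the contexts along any given path.*

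*Proof.* An *item* is a nonterminal together with a map from the ports of its type to subtrees of $T$. For each rule, and each valuation $v$ of its term by subtrees of $T$, infer $(p_0,v|_{\alpha_0})$ from the items $(p_i,v|_{\alpha_i})$. By (V1) and (V2), an item $(p,v)$ is inferred exactly when $v$ is a valuation of some element of $\mathcal S(p)$.

There are polynomially many inferences. Recording the first inference of each item gives the derivation. The stored terms of its substructures and contexts have instances that are subtrees of $T$, so they have size at most $|T|$. They can therefore be computed one application at a time. ∎

A term $C\in\mathrm{AL}^{\alpha\to o}$ *accepts* $S\in\mathrm{AL}^\alpha$ if $CS\in\mathcal O(G)$. We write $K^\triangleright$ for the set of terms accepting all elements of $K$, and $Q^\triangleleft$ for the set of terms accepted by all elements of $Q$.

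**Definition 1.** Let $m\ge1$.

(i) $G$ is *$m$-congruential* if $K^\triangleright=\mathcal S(p)^\triangleright$ for every $p$ and every $m$-element set $K\subseteq\mathcal S(p)$.

(ii) $G$ is *$m$-context-deterministic* if $Q^\triangleleft=\mathcal S(p)$ for every $p$ and every $m$-element set $Q\subseteq\mathcal C(p)$.

Both conditions become weaker as $m$ grows. We omit $m$ when it is $1$.

*Example 1.* The rules $s\to e$ and $s\to(\lambda x.fxx)\,(s)$ generate the perfect binary trees. This grammar is not congruential, since $\lambda x.fxe$ accepts only $e$. It is 2-congruential: a context accepting two different perfect trees has no constant leaf and is itself perfect, so it accepts them all.

### 2.3 Exact Learning

A *learner* is a deterministic algorithm that asks two kinds of queries about a target language $L_*$.

- A *membership query* asks whether a tree is in $L_*$. The tree may be written as a dag (cf. [10]). A teacher who knows the grammar can still answer in polynomial time, since the items in Lemma 2 involve only distinct subtrees.
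- An *equivalence query* submits a grammar $H$. If $\mathcal O(H)=L_*$, the learner has succeeded. Otherwise it receives an arbitrary tree on which the two languages differ, written out in full.

A class of grammars is *polynomial-time learnable* if some learner, with hypotheses in some fixed $\mathbb G(\Omega',n')$, succeeds on $\mathcal O(G_*)$ for every $G_*$ in the class within the following time bound. At every moment, the time used so far is polynomial in $|G_*|$ and the size of the largest counterexample received so far [3].

## 3 Copying Disciplines and Extraction from Trees

The *shape* of a tree is obtained by contracting all unary nodes and relabeling all leaves by $e$. A tree and its shape have the same leaves. A *split* of a shape is an unordered pair $\{X_0,X_1\}$ of complementary sets of leaves. It is *trivial* if one of the sets is empty.

**Definition 2.** A *copying discipline* is any function $\Phi$ that assigns to each shape $B$ a set $\Phi(B)$ of nontrivial splits of $B$. It is *enumerable* if some polynomial-time algorithm, given $B$, prints a list of splits that includes $\Phi(B)$.

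Let $v$ be a valuation of $M$, and let $y$ be a variable of a stored term $M_q$. The leaves of $v(q)=M_q[v]$ split into those lying in the copies of $v(y)$ substituted for $y$ and the rest. We say that $M$ *obeys* $\Phi$ under $v$ if each such split is trivial or belongs to $\Phi(B)$, where $B$ is the shape of $v(q)$.

**Definition 3.** A grammar is *substructure-$\Phi$-bounded* if, at every node of every derivation of a tree in its language, the rule term and the substructure obey $\Phi$ under the induced valuations. It is *context-$\Phi$-bounded* if the rule term and the context do.

*Example 2.* Let $\Phi_k(B)$ consist of the nontrivial splits in which one side is the set of leaves of at most $k$ subtrees. This discipline is enumerable. A rule-$k$-bounded grammar that is substructure-$k$-bounded is substructure-$\Phi_k$-bounded, and likewise for contexts.

Enumerable disciplines need not bound the number of copies. For instance, one may admit each split with a side consisting of the leaves of all subtrees of a given shape.

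By definition, a discipline ignores unary nodes and treats the two sides of a split alike. Section 5 uses both features.

**Lemma 3.** *Let $\Phi$ be enumerable and fix a type $\alpha$. From a tree $T$ one can compute in polynomial time a set $\mathrm{Ext}^\alpha(T)\subseteq\mathrm{AL}^\alpha$ containing every term that obeys $\Phi$ under some valuation by subtrees of $T$.*

*Proof.* Choose a frame and a map $v$ from ports to subtrees of $T$. For each positive port $q$ and each argument $y$ of $m_q$, choose a side $X$ of a listed or trivial split of the shape of $v(q)$. There are polynomially many choices.

Distinct occurrences of $v(y)$ in $v(q)$ have disjoint nonempty sets of leaves. So, for the right choice, the occurrences substituted for $y$ are exactly those whose leaves lie in $X$. This recovers $M_q$. We keep every choice that yields terms with the variables prescribed by the frame. ∎

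## 4 Distributional Learning under an Enumerable Discipline

Fix an enumerable $\Phi$ and parameters $\Omega,n,m$. Let $G_*\in\mathbb G(\Omega,n)$ be the target, and let $L_*=\mathcal O(G_*)$. Acceptance refers to $L_*$ throughout this section.

Both learners keep a set $D$ of positive examples and a set $Z$ of discarded rules. Put $E^\alpha=\bigcup_{T\in D}\mathrm{Ext}^\alpha(T)$. Each learner builds its nonterminals from these sets. Its hypothesis $H(D,Z)$ contains every rule $p_0\to R\,(p_1,\dots,p_j)$ outside $Z$ such that $j\le n$ and $R\in E^{\alpha_1\to\dots\to\alpha_j\to\alpha_0}$. The learners differ in their nonterminals and in their notion of a *valid* rule.

**Algorithm 1.**

```
let D := ∅; Z := ∅;
while the equivalence query on H(D,Z) returns a tree T do
  if H(D,Z) does not generate T then add T to D;
  else find an invalid rule of H(D,Z) and add it to Z;
end while
```

### 4.1 Learning $m$-Congruential Substructure-$\Phi$-bounded ACGs

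The nonterminals of type $\alpha\in\Omega$ are the symbols $[K]$ with $K\subseteq E^\alpha$ and $1\le|K|\le m$. Those of type $o$ with $K\subseteq L_*$ are initial; this is checked by membership queries. A rule $[K_0]\to R\,([K_1],\dots,[K_j])$ is *valid* if every element of $K_0^\triangleright$ accepts $RN_1\dots N_j$ for all choices of $N_i\in K_i$.

**Lemma 4.** *Given $T\in\mathcal O(H(D,Z))\setminus L_*$, an invalid rule of $H(D,Z)$ can be found in polynomial time.*

*Proof.* Parse $T$ and walk down the derivation. At a node with nonterminal $[K_0]$, we maintain a term $C\in K_0^\triangleright$ that rejects the substructure of the node. At the root, $C=\mathrm{id}$.

Let the rule at the node be as above, and let $S_1,\dots,S_j$ be the substructures of the children. By membership queries, find the least $i\ge0$ such that $C$ rejects
$$RS_1\dots S_iN_{i+1}\dots N_j$$
for some choice of $N_l\in K_l$. Such an $i$ exists, since $i=j$ qualifies. If $i=0$, the rule is invalid. Otherwise
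$$\lambda x.\,C(RS_1\dots S_{i-1}\,x\,N_{i+1}\dots N_j)$$
rejects $S_i$, and it belongs to $K_i^\triangleright$ by the minimality of $i$. We continue at the $i$th child with this term.

The walk has polynomial length. We keep $C$ as a dag, so each step adds only polynomially many nodes to it. ∎

This is the only place where queries written as dags are needed.

**Lemma 5.** *If $G_*$ is $m$-congruential and substructure-$\Phi$-bounded, then $|D|\le(m+1)|G_*|$ at all times.*

*Proof.* Fix a $G_*$-derivation of each tree in $D$. Let $A_p$ be the set of substructures at the nodes labeled $p$ in these derivations. By Lemma 3, the elements of $A_p$ and the terms of all rules used have been extracted. Call $p$ *saturated* if $|A_p|\ge m$. We show that each new positive example increases
$$(\text{number of rules of }G_*\text{ used so far})+\sum_p\min(m,|A_p|).\tag{1}$$

Suppose a derivation of $T\in L_*$ does not increase (1). Then it uses only rules already used, and the substructure at each node with an unsaturated label $p$ is already in $A_p$.

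For each saturated $p$, choose an $m$-element set $K_p\subseteq A_p$. To a node with label $p$ and substructure $S$, assign $[K_p]$ if $p$ is saturated and $[\{S\}]$ otherwise. We claim that this nonterminal derives $S$ using valid rules.

In the unsaturated case, the rule $[\{S\}]\to S$ does so. In the saturated case, use the term $R$ of the target rule with the nonterminals assigned to the children, and apply induction. This rule is valid because each $RN_1\dots N_j$ lies in $\mathcal S(p)$ and $K_p^\triangleright=\mathcal S(p)^\triangleright$.

The nonterminal assigned to the root is initial, and valid rules are never discarded. So $H(D,Z)$ generates $T$, and $T$ is not a counterexample. ∎

**Theorem 1.** *If $\Phi$ is enumerable, then for all $\Omega,n,m$ the $m$-congruential substructure-$\Phi$-bounded grammars in $\mathbb G(\Omega,n)$ are polynomial-time learnable.*

*Proof.* By Lemmas 3 and 5, the set of candidate rules has polynomial size. It only grows, and each negative counterexample puts a new one of its elements into $Z$. So there are polynomially many rounds. Each takes polynomial time by Lemmas 2–4. ∎

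### 4.2 Learning $m$-Context-Deterministic Context-$\Phi$-bounded ACGs

The nonterminals of type $\alpha\in\Omega$ are now the symbols $[Q]$ with $Q\subseteq E^{\alpha\to o}$ and $1\le|Q|\le m$. The only initial one is $[\{\mathrm{id}\}]$, which is present once $D\neq\varnothing$. A rule $[Q_0]\to R\,([Q_1],\dots,[Q_j])$ is *valid* if $RS_1\dots S_j\in Q_0^\triangleleft$ whenever $S_i\in Q_i^\triangleleft$ for all $i$.

**Lemma 6.** *If $G_*$ is $m$-context-deterministic and context-$\Phi$-bounded, then $|D|\le(m+1)|G_*|$ at all times.*

*Proof.* Proceed as in Lemma 5, with $A_p$ now the set of contexts at nodes labeled $p$. Suppose a derivation of $T\in L_*$ does not increase (1). For saturated $p$, choose an $m$-element set $Q_p\subseteq A_p$, so that $Q_p^\triangleleft=\mathcal S(p)$. A previously used target rule whose nonterminals are all saturated gives a valid rule on the $[Q_p]$.

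Take a lowest node with an unsaturated label, or the root if there is none. Let its rule be $p\to R\,(p_1,\dots,p_j)$. Its context $C$ is in $A_p$ or equals $\mathrm{id}$, so it has been extracted. The rules
$$[\{\mathrm{id}\}]\to C\,([\{C\}]),\qquad [\{C\}]\to R\,([Q_{p_1}],\dots,[Q_{p_j}])$$
are valid, the second because $C$ accepts all of $\mathcal S(p)$. All nodes below the chosen one have saturated labels. Hence $H(D,Z)$ generates $T$. ∎

**Theorem 2.** *If $\Phi$ is enumerable, then for all $\Omega,n,m$ the $m$-context-deterministic context-$\Phi$-bounded grammars in $\mathbb G(\Omega,n)$ are polynomial-time learnable.*

*Proof.* Given a negative counterexample, parse it. At each node, with label $[Q]$, ask whether the substructure lies in $Q^\triangleleft$. The root fails this test, and the rule at a lowest failing node is invalid. The rest is as in Theorem 1, using Lemma 6. ∎

## 5 Turning a Learner into an Enumerator

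From now on, $\Delta$ contains a binary symbol $f$ and eight unary symbols $0,1,\sharp,\natural,0',1',\sharp',\top$. A word of unary symbols stands for their composition, read from the top down, and $w^R$ is the reversal of $w$. Put $\sigma=o\to o\to o$.

### 5.1 Grammars That Hide a Split

A *machine* is a deterministic finite automaton over $\{0,1,\sharp,\natural\}$, possibly partial, in which each transition carries two output words over $\{0',1',\sharp'\}$. We write $g_0(w)$ and $g_1(w)$ for the two outputs on input $w$.

Let $\{X_0,X_1\}$ be a nontrivial split of a shape $B$. Let $t(x_0,x_1)$ be $B$ with the leaves in $X_i$ replaced by $x_i$. Given a machine, define
$$L_t=\{\,\top w^R\,t(g_0(w)e,\;g_1(w)e)\mid w\text{ is accepted}\,\}.$$
Let $L_B\subseteq L_t$ consist of the trees with $g_0(w)=g_1(w)$. This set does not depend on the split.

For a word $w$ on which the machine has a run, put
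$$S_w=\lambda x_0x_1.\;w^R\,t(g_0(w)x_0,\;g_1(w)x_1).$$
For a state $p$, let $\mathbf Y_p$ be the set of terms $\lambda F.\,\top z^R(F(u_0e)(u_1e))$ such that the word $z$ is accepted from $p$ with outputs $u_0,u_1$.

**Lemma 7.** *Suppose $w$ leads to the state $p$. For $Y\in\mathrm{AL}^{\sigma\to o}$, we have $YS_w\in L_t$ if and only if $Y\in\mathbf Y_p$.*

*Proof.* The "if" direction is immediate. Conversely, $Y$ has the form $\lambda F.\,U(FT_0T_1)$, where $U\in\mathrm{AL}^{o\to o}$ and $T_0,T_1$ are trees. Every tree in $L_t$ has as many leaves as $t$, and both variables occur in $t$. So if $YS_w\in L_t$, each of $U,T_0,T_1$ has just one leaf.

Comparing the chains above the first branching node gives $U=\top z^R$ with $wz$ accepted. Comparing the chains at the leaves gives $g_i(w)T_i=g_i(wz)e$. Since the machine is deterministic, $Y\in\mathbf Y_p$. ∎

We define two grammars. Their nonterminals are the states of the machine and an initial symbol $s$. Below, $\iota$ is the start state, $p_{\mathrm f}$ ranges over the final states, and there is one middle rule for each transition from $p$ to $p'$ on a letter $c$ with outputs $u_0,u_1$.

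In $G_t$, the states have type $\sigma$:
$$
\begin{aligned}
\iota&\to\lambda x_0x_1.\,t,\\
p'&\to\big(\lambda Fx_0x_1.\,c(F(u_0x_0)(u_1x_1))\big)\,(p),\\
s&\to\big(\lambda F.\,\top(Fee)\big)\,(p_{\mathrm f}).
\end{aligned}
$$
In $G'_t$, they have type $\sigma\to o$:
$$
\begin{aligned}
s&\to\big(\lambda Y.\,Y(\lambda x_0x_1.\,t)\big)\,(\iota),\\
p&\to\big(\lambda YF.\,Y(\lambda x_0x_1.\,c(F(u_0x_0)(u_1x_1)))\big)\,(p'),\\
p_{\mathrm f}&\to\lambda F.\,\top(Fee).
\end{aligned}
$$

**Lemma 8.** *Both grammars generate $L_t$. The grammar $G_t$ is congruential, and $G'_t$ is context-deterministic. If $\{X_0,X_1\}\in\Phi(B)$, then $G_t$ is substructure-$\Phi$-bounded and $G'_t$ is context-$\Phi$-bounded.*

*Proof.* Induction on derivations gives the following, where $w$ ranges over the words leading to $p$.

- In $G_t$, the set $\mathcal S(p)$ consists of the $S_w$, and $\mathcal C(p)=\mathbf Y_p$.
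- In $G'_t$, the set $\mathcal C(p)$ consists of the $\lambda Y.\,YS_w$, and $\mathcal S(p)=\mathbf Y_p$.

So both languages are $L_t$, and Lemma 7 gives the required properties at the states.

As $\top$ occurs only at the root, $\mathrm{id}$ is the only term accepting any element of $L_t$. Hence $G_t$ is congruential at $s$. In $G'_t$, we have $\mathcal C(s)=\{\mathrm{id}\}$ and $\{\mathrm{id}\}^\triangleleft=L_t=\mathcal S(s)$.

Finally, consider a stored term that contains a variable. It is either a unary chain over that variable, or $t$ with unary chains attached. In the first case its split is trivial. In the second, the induced values of $x_0,x_1$ have one leaf each, so the instance has shape $B$ and the split is $\{X_0,X_1\}$. ∎

### 5.2 Short Counterexamples to Every Hypothesis

For the rest of this section we use one fixed machine. It accepts the words
$$w=z_0\sharp\,z_1\sharp\cdots z_h\sharp\,\natural\,z_{h+1}\sharp\qquad(h\ge0,\ z_i\in\{0,1\}^*).\tag{2}$$
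The output $g_0(w)$ is the primed copy of $z_0\sharp\cdots z_h\sharp$, and $g_1(w)$ is the primed copy of $z_1\sharp\cdots z_{h+1}\sharp$. The letter $\natural$ announces the last block, so a deterministic machine can produce these outputs. They are equal exactly when all the $z_i$ are equal. The grammars $G_t$ and $G'_t$ now have size $O(|B|)$.

It would not suffice to know that no hypothesis generates $L_B$. A learner might force ever longer counterexamples and so gain time for an exhaustive search. The next lemma prevents this.

**Lemma 9.** *Fix $\Omega'$ and $n'$. There are a constant $\gamma$ and a polynomial-time algorithm that, given a shape $B$ with at least two leaves and $H\in\mathbb G(\Omega',n')$, returns a tree on which $\mathcal O(H)$ and $L_B$ differ, of size at most $\big(|B|\log_2(|H|+2)\big)^\gamma$.*

*Proof.* Let $d$ bound the number of ports of the types in $\Omega'$, and put $N=2(1+(n'+1)d)$. Let $\ell$ be least such that $2^\ell$ exceeds the number of rules of $H$. For $u\in\{0,1\}^\ell$, let $T_u\in L_B$ be the tree given by $w=(u\sharp)^N\natural u\sharp$. It has size $O(|B|(\ell+1))$. Parse all the $T_u$. If $H$ fails to generate one, return it.

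Otherwise, say that a λ-term *displays* $u$ if one of its stored terms contains the chain $\sharp u^R\sharp$. If a rule term, context or substructure in a derivation displays $u$, then so does the derived tree. The tree $T_u$ displays $u$, and no tree in $L_B$ displays two different words over $\{0,1\}$.

Descend from the root of the derivation of $T_u$ to a node whose substructure $P_u$ displays $u$ while those of its children do not. Write
$$T_u=C_uP_u,\qquad P_u=R_uP_1\dots P_j.$$
We claim that $C_u$ or $R_u$ displays $u$.

Suppose not. All $\sharp$-nodes of $T_u$ lie on one chain, and any segment of it containing three of them contains $\sharp u^R\sharp$. Each stored term of $C_u,R_u,P_1,\dots,P_j$ has an instance that is a subtree of $T_u$, so it contains at most two occurrences of $\sharp$. There is one such stored term for the root and one for each port of the nonterminals of the rule. This gives at most $1+(n'+1)d$ terms, with at most $N$ occurrences of $\sharp$ altogether.

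By Lemma 1, every subtree of $T_u$ with root $\sharp$ is the value, under the induced valuations, of the subterm at one of these occurrences. But $T_u$ has $N+1$ distinct such subtrees. This proves the claim.

By the choice of $\ell$, there are $u\ne u'$ whose selected nodes use the same rule of $H$. Its term cannot display $u$, since it occurs in a derivation of $T_{u'}$. Hence $C_u$ displays $u$. The two nodes have the same nonterminal, so $H$ generates $C_uP_{u'}$. This tree displays both $u$ and $u'$, and is therefore outside $L_B$. We return it.

The stored terms of $C_u$ and $P_{u'}$ have size at most $|T_u|=|T_{u'}|$, so the returned tree has size at most $|T_u|^{d+1}$. Since $2^\ell=O(|H|+1)$, Lemma 2 gives the time bound. ∎

### 5.3 The Enumerator

A tree *reveals* a split of $B$ if it has shape $B$, its maximal one-leaf subtrees are copies of exactly two distinct trees, and the split groups the leaves accordingly. A tree reveals at most one split. Every tree in $L_t\setminus L_B$ reveals the split from which $t$ was made.

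Membership in $L_B$ and the revealed split can be computed in polynomial time, even from a dag. One first counts the leaves; if there are as many as in $B$, the dag unfolds to a tree of polynomial size.

The *$B$-teacher* answers membership queries according to $L_B$, and answers every equivalence query with the tree given by Lemma 9.

**Lemma 10.** *As long as no queried tree and no counterexample reveals the split of $t$, all answers of the $B$-teacher are correct for the target $L_t$.*

*Proof.* The languages $L_t$ and $L_B$ agree on all these trees. ∎

**Theorem 3.** *Let $\Delta$ contain the symbols listed at the start of this section, let $\Omega\supseteq\{o,\sigma,\sigma\to o\}$, and let $n,m\ge1$. For every copying discipline $\Phi$, the following are equivalent.*

(i) *$\Phi$ is enumerable.*

(ii) *The $m$-congruential substructure-$\Phi$-bounded grammars in $\mathbb G(\Omega,n)$ are polynomial-time learnable.*

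(iii) *The $m$-context-deterministic context-$\Phi$-bounded grammars in $\mathbb G(\Omega,n)$ are polynomial-time learnable.*

*Proof.* Theorems 1 and 2 show that (i) implies (ii) and (iii).

Assume (ii). Take a learner with hypotheses in $\mathbb G(\Omega',n')$ and a monotone polynomial time bound $\pi$. Let $\gamma$ be as in Lemma 9, and let $\kappa$ be a constant with $|G_t|\le\kappa|B|$. For a sufficiently large constant $a$, the number $\tau=|B|^a$ satisfies
$$\tau>\pi\Big(\kappa|B|,\ \big(|B|\log_2(\tau+2)\big)^\gamma\Big)\tag{3}$$
for all $B$ with at least two leaves. Indeed, the right-hand side is at most $(a|B|)^{\gamma'}$ for a constant $\gamma'$ independent of $a$.

Given such a $B$, run the learner against the $B$-teacher for $\tau$ steps. Stop earlier if it halts or asks an ill-formed query. Print every split revealed by a queried tree or by a counterexample. This takes polynomial time. For a shape with one leaf there is nothing to print.

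Suppose a split in $\Phi(B)$ is not printed, and let $t$ be made from it. By Lemma 8, $G_t$ is in the class. By Lemma 10, the simulation is the beginning of a legitimate run on $G_t$. No equivalence query has succeeded, so the simulation lasts the full $\tau$ steps. Every hypothesis in it has size at most $\tau$, so every counterexample has size at most $(|B|\log_2(\tau+2))^\gamma$. By (3), the learner has exceeded its time bound, a contradiction.

The same argument with $G'_t$ shows that (iii) implies (i). ∎

Kanazawa and Yoshinaka distinguish two obstacles to enumeration: there may be too many pieces, or the right pieces may be hard to recognize. Theorem 3 covers both. A discipline with only one split per shape still prevents polynomial-time learning if no polynomial-time list contains that split.

## 6 Exact Learning of One-Side $k$-bounded ACGs

The contexts of $G_t$ and the substructures of $G'_t$ are 1-bounded. Only the rule containing $t$ copies heavily, and for comb-shaped $t$ it can be divided into small rules.

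For $b=b_1\dots b_r\in\{0,1\}^r$, put
$$t^0=fx_0x_1,\qquad t^i=f\,x_{b_i}\,t^{i-1}\quad(1\le i\le r),\qquad t_b=f\,(fx_0x_1)\,t^r.$$
The terms $t_b$ come from $2^r$ distinct splits of a single shape $B_r$.

**Lemma 11.** *For every machine and every $b$, the language $L_{t_b}$ has a congruential context-1-bounded grammar and a context-deterministic substructure-1-bounded grammar. Both are rule-1-bounded, and their sizes are linear in $r$ plus the size of the machine.*

*Proof.* In $G_{t_b}$, replace the first rule by the following, with new nonterminals $a_i$ of type $\sigma$:
$$
\begin{aligned}
a_0&\to\lambda x_0x_1.\,fx_0x_1,\\
a_i&\to\big(\lambda Fx_0x_1.\,f\,x_{b_i}(Fx_0x_1)\big)\,(a_{i-1}),\\
\iota&\to\big(\lambda Fx_0x_1.\,f(fx_0x_1)(Fx_0x_1)\big)\,(a_r).
\end{aligned}
$$
These rules are 1-bounded, and the old nonterminals keep their substructures. Each $a_i$ has just one substructure, so the grammar remains congruential. In each context of $a_i$, the only variable occurs once.

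In $G'_{t_b}$, replace the first rule by the following, with new nonterminals $a_i$ of type $(o\to\sigma)\to o$:
$$
\begin{aligned}
a_0&\to\big(\lambda YF.\,Y(\lambda x_0x_1.\,Fx_0x_1(fx_0x_1))\big)\,(\iota),\\
a_i&\to\big(\lambda YF.\,Y(\lambda x_0x_1y.\,Fx_0x_1(f\,x_{b_i}\,y))\big)\,(a_{i-1}),\\
s&\to\big(\lambda Y.\,Y(\lambda x_0x_1y.\,f(fx_0x_1)\,y)\big)\,(a_r).
\end{aligned}
$$
These rules are 1-bounded, and the old nonterminals keep their contexts and substructures. The substructures of $a_i$ are the 1-bounded terms
$$\lambda F.\,\top w^R\big(F\,T_0\,T_1\,t^i(T_0,T_1)\big),$$
where $w$ is accepted, $T_0=g_0(w)e$ and $T_1=g_1(w)e$.

The unique context of $a_i$ sends an arbitrary term $\lambda F.\,U(FT_0T_1T_2)$ of its type to
$$U\big(f\,(fT_0T_1)\,(fT_{b_r}(\cdots(fT_{b_{i+1}}T_2)\cdots))\big).$$
In a tree of $L_{t_b}$, the topmost $f$ is the only $f$ whose left child is labeled $f$. So membership in $L_{t_b}$ forces $U,T_0,T_1,T_2$ to be those of a substructure of $a_i$. Hence the grammar is context-deterministic. ∎

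The first of these grammars is a context-free tree grammar with at most two parameters and at most one nonterminal in each right-hand side.

**Theorem 4.** *Fix $k,m,n\ge1$ and $\Omega\supseteq\{o,\sigma,\sigma\to o,(o\to\sigma)\to o\}$, with $\Delta$ as in Sect. 5. Consider the rule-$k$-bounded grammars in $\mathbb G(\Omega,n)$.*

(a) *The $m$-congruential substructure-$k$-bounded ones are polynomial-time learnable. So are the $m$-context-deterministic context-$k$-bounded ones.*

(b) *Take any learner, with hypotheses in a fixed $\mathbb G(\Omega',n')$, for the $m$-congruential context-$k$-bounded ones or for the $m$-context-deterministic substructure-$k$-bounded ones. For every $r$, there is a run on a target of size $O(r)$ in which the learner asks $2^r$ queries or submits a hypothesis of size greater than $2^r$. All counterexamples received before that moment have size polynomial in $r$.*

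*Proof.* Part (a) follows from Example 2 and Theorems 1 and 2.

For (b), use the machine of (2). Run the learner against the $B_r$-teacher until $2^r-1$ queries have been answered or a hypothesis of size greater than $2^r$ is submitted. By Lemma 9, the counterexamples have size polynomial in $r$.

Each answered query reveals at most one split, so the split of some $t_b$ remains unrevealed. By Lemmas 10 and 11, the run is legitimate for a target of size $O(r)$ in the class. No equivalence query has succeeded, so the learner must go on to a further query. ∎

Finally, we drop the requirement that hypotheses be grammars. In *prediction with membership queries*, an algorithm receives bounds on the sizes of the target and the examples, and an error bound $\varepsilon$. It draws labeled examples from an unknown distribution and asks membership queries. It must then classify a fresh example, without further queries, with error probability at most $\varepsilon$. Its time must be polynomial in the size bounds and $1/\varepsilon$. Any polynomial-time exact learner with polynomial-time evaluable hypotheses yields such a predictor [2].

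Angluin and Kharitonov [4] proved that finite intersections of DFAs have no such predictor if any one of three problems is intractable: testing quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers. Our reduction repeats the input, a device of Pitt and Warmuth [12].

**Theorem 5.** *Under any of these three assumptions, neither class in Theorem 4(b) is predictable with membership queries in polynomial time.*

*Proof.* Suppose one of the classes has a predictor. We construct a predictor for an unknown intersection $I=L(A_1)\cap\dots\cap L(A_h)$ of DFAs over $\{0,1\}$. By padding with trivial automata, we may take $h$ to be the given size bound.

Restrict the machine of (2) so that it accepts only words with exactly $h+2$ blocks in which $z_i\in L(A_i)$ for $1\le i\le h$. This machine is deterministic and has polynomial size. So by Lemma 11, each $L_{t_b}$ has a grammar of polynomial size in the class.

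Let $T_u$ now be the tree of shape $B_r$ determined by the word (2) with all $h+2$ blocks equal to $u$. It can be built without knowing the $A_i$. We have
$$L_{B_r}=\{\,T_u\mid u\in I\,\},$$
and $T_u\in L_{t_b}$ if and only if $u\in I$.

Run the assumed predictor with error bound $\varepsilon/2$, translating each example $u$, including the final one, into $T_u$. Answer a query on a tree $T_u$ by asking whether $u\in I$, and answer all other queries negatively. Stop the simulation at the predictor's time bound $\theta$, which is polynomial in $r$ and the given parameters. Choose $r$ least such that $\theta/2^r\le\varepsilon/2$. This $r$ is logarithmic in the parameters.

The simulation does not depend on $b$, and each queried tree lies in $L_{t_b}\setminus L_{B_r}$ for at most one $b$. By averaging, there is a $b$ for which such a query occurs with probability at most $\varepsilon/2$. Outside this event, the simulation coincides with a correct run on $L_{t_b}$. Its error probability is therefore at most $\varepsilon$, contradicting [4]. ∎
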